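\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A short convergence proof for the averaging block\\ nonlinear Bregman-Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaging block nonlinear Bregman-Kaczmarz method of Xiao, Gao and Yin computes sparse solutions of nonlinear systems. In this paper, its convergence theorems for constant and adaptive stepsizes are derived together from one elementary lemma. The tangential cone condition is read as a rescaling of the entries of a linear residual, which reduces the convergence rate to a lower bound for a scalar quadratic. The same argument improves the denominator $1+\eta^2$ in the stated rate to $1-\eta^2$ and admits every cone constant $\eta<1$.
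\end{abstract}

\noindent\textbf{Keywords.} Bregman-Kaczmarz method, Block averaging, Tangential cone condition, Convergence rate.

\section{Introduction}\label{sec:intro}

Suppose that a sparse vector is to be recovered from the nonlinear system
\begin{equation}\label{eq:system}
F(x)=0,
\end{equation}
where $F=(F_1,\dots,F_m)^T\colon\mathbb{R}^n\to\mathbb{R}^m$ is differentiable with Jacobian matrix $F'$. Sparsity is commonly promoted by a strongly convex function $\varphi$, such as $\lambda\|x\|_1+\frac12\|x\|_2^2$, through the model
\begin{equation}\label{eq:model}
\min_{x\in\mathbb{R}^n}\varphi(x),\quad\text{s.t. } F(x)=0.
\end{equation}

The nonlinear Kaczmarz method \cite{WLBG} treats \eqref{eq:system} by projecting onto one linearized equation at a time. Gower, Lorenz and Winkler \cite{GLW} replaced the orthogonal projection by a Bregman projection with respect to $\varphi$. Xiao and Yin \cite{XY} averaged the orthogonal projections over a block of equations, with stepsizes of the kind used by Necoara \cite{Nec} for linear systems. The two ideas were combined by Xiao, Gao and Yin \cite{XGY}. Their main result, Theorems 3.1 and 3.2 of \cite{XGY}, asserts convergence and gives a contraction factor for constant and for adaptive stepsizes under the tangential cone condition of Hanke, Neubauer and Scherzer \cite{HNS}.

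The proof in \cite{XGY} uses four preparatory lemmas and a separate descent lemma for each stepsize, and it applies the cone condition in two stages. First, the condition is combined with the Cauchy-Schwarz inequality to bound the progress of a step by the nonlinear residual. Then it is applied again to compare that residual with the linearized one. This pattern is also followed in \cite{XY} and in the recent analysis of a double-block variant \cite{BLXL}; see \cite{DWZ} for a related method with momentum. It yields the denominator $(1+\eta)^2$, where $\eta$ is the cone constant, whereas the theorems of \cite{XGY} are stated with the smaller denominator $1+\eta^2$.

In this paper, the two stages are replaced by one substitution. The cone condition says exactly that each nonlinear residual is $\mu_i$ times the linearized residual, with $\frac1{1+\eta}\le\mu_i\le\frac1{1-\eta}$. For either stepsize, with relaxation parameter $\gamma$, the progress is then bounded below by a diagonal quadratic form with coefficients $\mu_i(2-\gamma\mu_i)$. Both the admissible range of $\gamma$ and the rate are read off from these coefficients. No block form of the cone condition and no smoothness of the conjugate function is needed, and the resulting denominator is $1-\eta^2$.

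The other ingredients are classical, and they are written out in full. They are the three-point identity \cite{CT}, used as in the analysis of mirror descent \cite{BT}, and the cluster point argument for Bregman projections \cite{Bre}. The substitution itself is the signed scalar form of the well-known two-sided residual estimate under the cone condition \cite{HNS}. For linear systems, constant and adaptive stepsizes were analyzed side by side in \cite{LSW}.

Section \ref{sec:method} recalls the method and the result to be proved, and Section \ref{sec:conv} contains the proof. Section \ref{sec:examples} gives three examples concerning the statement, on which the proof does not depend. Section \ref{sec:concl} concludes the paper.

\section{The averaging block nonlinear Bregman-Kaczmarz method}\label{sec:method}

This section fixes the notation, describes the iteration and restates the main result of \cite{XGY}. As in the analysis there, $\varphi\colon\mathbb{R}^n\to\mathbb{R}$ is convex and real-valued, hence continuous. Its subdifferential is denoted by $\partial\varphi$.

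\begin{definition}
For $x,y\in\mathbb{R}^n$ and $x^*\in\partial\varphi(x)$, the Bregman distance is
\[
D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle .
\]
We call $\varphi$ $\sigma$-strongly convex, with $\sigma>0$, if this quantity is always at least $\frac\sigma2\|x-y\|_2^2$, and $M$-smooth if it is always at most $\frac M2\|x-y\|_2^2$.
\end{definition}

\begin{definition}
The functions $F_i$ satisfy the local tangential cone condition on a set $B$ with constant $\eta$ if, for all $i$ and all $x,y\in B$,
\begin{equation}\label{eq:tcc}
|F_i(x)-F_i(y)-\langle\nabla F_i(x),x-y\rangle|\le\eta\,|F_i(x)-F_i(y)|.
\end{equation}
\end{definition}

For strongly convex $\varphi$, the gradient $\nabla\varphi^*(x^*)$ of the conjugate function is the unique minimizer of $\varphi-\langle x^*,\cdot\rangle$, that is, the unique point $x$ with $x^*\in\partial\varphi(x)$. The reader may take this as its definition.

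The method starts from $x_0^*\in\mathbb{R}^n$ and $x_0=\nabla\varphi^*(x_0^*)$. At step $k$ it selects a block $\mathcal I_k\subset\{1,\dots,m\}$ and averages the Kaczmarz directions of that block with weights proportional to $\|\nabla F_i(x_k)\|_2^2$. These are the weights used in the proofs of \cite{XGY}; other weights are covered by Remark \ref{rem:weights}. In terms of the block residual $f_k=F_{\mathcal I_k}(x_k)$ and the block Jacobian $J_k=F'_{\mathcal I_k}(x_k)$, the step is
\begin{equation}\label{eq:iter}
x_{k+1}^*=x_k^*-\sigma t_kJ_k^Tf_k,\qquad x_{k+1}=\nabla\varphi^*(x_{k+1}^*).
\end{equation}
There are two rules for $t_k$. Their parameters, called $\alpha$ and $\delta$ in \cite{XGY}, are both denoted by $\gamma$.
\begin{itemize}
\item Constant stepsize: $t_k=\gamma/N_k^2$. The weights give $N_k=\|J_k\|_F$, while \cite[(2.5)]{XGY} displays $N_k=\|J_k\|_2$. Both choices are allowed here.
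\item Adaptive stepsize: $t_k=\gamma\|f_k\|_2^2/\|J_k^Tf_k\|_2^2$. In this case we put $N_k=\|J_k\|_2$.
\end{itemize}
If $f_k=0$, the iterates are left unchanged. In the estimates, a quotient with $N_k=0$ is read as zero. The greedy rule of \cite{XGY} selects
\begin{equation}\label{eq:greedy}
\mathcal I_k=\{i:\ |F_i(x_k)|^2\ge\theta\|F(x_k)\|_\infty^2\},\qquad\theta\in(0,1].
\end{equation}

We abbreviate $D_k(z)=D_\varphi^{x_k^*}(x_k,z)$. For a matrix $A$, let $\sigma_{\min}(A)=\min_{\|v\|_2=1}\|Av\|_2$. The condition numbers $\kappa(A)=\|A\|_2/\sigma_{\min}(A)$ and $\kappa_F(A)=\|A\|_F/\sigma_{\min}(A)$ are infinite when $\sigma_{\min}(A)=0$.

\begin{assumption}\label{ass}
The function $\varphi$ is $\sigma$-strongly convex, $F(\hat x)=0$, $0\le\eta<1$ and $0<\gamma<2(1-\eta)$. Condition \eqref{eq:tcc} holds on the Bregman ball
\[
B=\{x:\ D_\varphi^{x^*}(x,\hat x)\le D_0(\hat x)\ \text{for some } x^*\in\partial\varphi(x)\},
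\]
and $\|F'(x)\|_F\le L$ on $B$ for some $L>0$.
\end{assumption}

The set $B$ contains $x_0$ and $\hat x$, and it is bounded by strong convexity. The constant $L$ exists under the hypotheses of either theorem of \cite{XGY}. In the adaptive case, $F'$ is assumed there to be continuous. In the constant case, \eqref{eq:tcc} is assumed on all of $\mathbb{R}^n$, so $|\langle\nabla F_i(x),v\rangle|\le(1+\eta)|F_i(x)-F_i(x-v)|$, which is bounded for $x\in B$ and $\|v\|_2=1$.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{XGY}}]\label{thm:source}
Let Assumption \ref{ass} hold with $\eta<\frac12$, and let $\varphi$ be $M$-smooth. Then
\begin{equation}\label{eq:source}
\frac\sigma2\|x_{k+1}-\hat x\|_2^2\le D_{k+1}(\hat x)\le\left(1-\frac{\sigma\,(2(1-\eta)\gamma-\gamma^2)}{M(1+\eta^2)\,\kappa_k^2}\right)D_k(\hat x),
\end{equation}
where $\kappa_k=\kappa_F(J_k)$ for the constant stepsize and $\kappa_k=\kappa(J_k)$ for the adaptive stepsize. With the blocks \eqref{eq:greedy}, the method is convergent.
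\end{theorem}

Some hypotheses of \cite{XGY} have been dropped because they are not needed: $\gamma\ge1$ in the constant case, and $\eta<\sigma/(2M)$ and full column rank of $F'$ in the adaptive case. Two points of the printed statement also call for care.
\begin{itemize}
\item The left side of \eqref{eq:source} is misprinted in \cite[(3.11)]{XGY} as $\frac2\sigma\|x_k-\hat x\|_2^2$.
\item The condition numbers in \cite{XGY} arise from the smallest \emph{nonzero} singular value of $J_k$, through a lemma that requires $x_k-\hat x\in\operatorname{range}(J_k^T)$. Whenever this inclusion holds, that version of \eqref{eq:source} is proved below as well. Without the inclusion it is false, as Example \ref{ex:rank} shows.
\end{itemize}

\section{Convergence analysis}\label{sec:conv}

The analysis rests on a single lemma. Throughout this section, Assumption \ref{ass} is in force, either stepsize may be used, and
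\[
c=\frac{2(1-\eta)\gamma-\gamma^2}{1-\eta^2}>0 .
\]

\begin{lemma}\label{lem:step}
Let $x_k\in B$, and let $z$ be a zero of $F$ in the closure of $B$. Then the step \eqref{eq:iter} is well defined and
\begin{equation}\label{eq:step}
D_k(z)-D_{k+1}(z)\ge\frac{\sigma c}{2}\,\frac{\|J_k(x_k-z)\|_2^2}{N_k^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=J_k(x_k-z)$. Since $F$ is continuous, \eqref{eq:tcc} holds for $(x,y)=(x_k,z)$ and reads $|F_i(x_k)-u_i|\le\eta|F_i(x_k)|$. Equivalently,
\begin{equation}\label{eq:mu}
F_i(x_k)=\mu_iu_i\quad\text{for some }\ \mu_i\in\Big[\frac1{1+\eta},\frac1{1-\eta}\Big],\qquad i\in\mathcal I_k .
\end{equation}
If $f_k=0$, both sides of \eqref{eq:step} vanish. Otherwise $g=J_k^Tf_k$ is nonzero, because $\langle g,x_k-z\rangle=\langle f_k,u\rangle=\sum_i\mu_iu_i^2>0$. Thus $t_k$ is defined, and $\|g\|_2\le N_k\|f_k\|_2$ shows that both stepsizes satisfy
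\begin{equation}\label{eq:window}
t_k\|g\|_2^2\le\gamma\|f_k\|_2^2\qquad\text{and}\qquad t_k\ge\gamma/N_k^2 .
\end{equation}
With $d=x_{k+1}-x_k$, we have
\begin{align*}
D_k(z)-D_{k+1}(z)
&=D_k(x_{k+1})+\langle x_k^*-x_{k+1}^*,x_{k+1}-z\rangle
&&\text{(definition of $D_k$)}\\
&\ge\frac\sigma2\|d\|_2^2+\sigma t_k\langle g,d\rangle+\sigma t_k\langle f_k,u\rangle
&&\text{(strong convexity, \eqref{eq:iter})}\\
&\ge\frac{\sigma t_k}2\big(2\langle f_k,u\rangle-t_k\|g\|_2^2\big)
&&(\|d+t_kg\|_2^2\ge0)\\
&\ge\frac{\sigma t_k}2\sum_{i\in\mathcal I_k}\mu_i(2-\gamma\mu_i)\,u_i^2
&&\text{(by \eqref{eq:window} and \eqref{eq:mu})}.
\end{align*}
Now \eqref{eq:step} follows from $\mu_i(2-\gamma\mu_i)\ge\frac1{1+\eta}\big(2-\frac\gamma{1-\eta}\big)=\frac c\gamma>0$ and $t_k\ge\gamma/N_k^2$.
\end{proof}

\subsection{Convergence rate with constant and adaptive stepsizes}

Taking $z=\hat x$ in Lemma \ref{lem:step} gives the rate for an arbitrary choice of blocks.

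\begin{theorem}\label{thm:rate}
All iterates are well defined and lie in $B$. If $\varphi$ is $M$-smooth, then
\begin{equation}\label{eq:rate}
\frac\sigma2\|x_{k+1}-\hat x\|_2^2\le D_{k+1}(\hat x)\le\left(1-\frac{\sigma\,(2(1-\eta)\gamma-\gamma^2)}{M(1-\eta^2)}\,\frac{s_k^2}{N_k^2}\right)D_k(\hat x)
\end{equation}
with $s_k=\sigma_{\min}(J_k)$. If $J_k\ne0$ and $x_k-\hat x\in\operatorname{range}(J_k^T)$, then $s_k$ may also be taken to be the smallest nonzero singular value of $J_k$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step} and induction, $D_k(\hat x)\le D_0(\hat x)$, so $x_k\in B$ for all $k$. For either choice of $s_k$,
\[
\|J_k(x_k-\hat x)\|_2^2\ge s_k^2\|x_k-\hat x\|_2^2\ge\frac{2s_k^2}{M}D_k(\hat x).
\]
Inserting this into \eqref{eq:step} gives the right inequality in \eqref{eq:rate}. The left one is strong convexity.
\end{proof}

Since $1-\eta^2\le1+\eta^2$ and $s_k/N_k\ge1/\kappa_k$, the estimate \eqref{eq:rate} implies \eqref{eq:source} for both stepsizes.

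\subsection{Convergence with greedy blocks}

The factor in \eqref{eq:source} equals one when a block has fewer than $n$ rows, so it does not by itself imply convergence. This last assertion of Theorem \ref{thm:source} also follows from Lemma \ref{lem:step}, even for nonsmooth $\varphi$.

\begin{theorem}\label{thm:conv}
With the blocks \eqref{eq:greedy}, the iterates converge to a zero of $F$. If $F'(\hat x)$ has full column rank, this zero is $\hat x$.
\end{theorem}

\begin{proof}
The block contains an index of largest residual, so \eqref{eq:step}, \eqref{eq:mu} and $N_k\le L$ give
\begin{equation}\label{eq:res}
D_k(\hat x)-D_{k+1}(\hat x)\ge\frac{\sigma c(1-\eta)^2}{2L^2}\|F(x_k)\|_\infty^2 .
\end{equation}
Summing over $k$ shows that $F(x_k)\to0$. As $B$ is bounded, a subsequence of $\{x_k\}$ tends to a zero $z$ in the closure of $B$. The subgradient inequality $\langle x_k^*,x_k-z\rangle\le\varphi(2x_k-z)-\varphi(x_k)$ yields
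\[
\frac\sigma2\|x_k-z\|_2^2\le D_k(z)\le\varphi(z)-2\varphi(x_k)+\varphi(2x_k-z).
\]
The right side tends to zero along the subsequence, and $D_k(z)$ is nonincreasing by Lemma \ref{lem:step}. Hence $x_k\to z$. Finally, \eqref{eq:tcc} with $(x,y)=(\hat x,x_k)$ gives
\begin{equation}\label{eq:full}
\|F'(\hat x)(x_k-\hat x)\|_2\le(1+\eta)\sqrt m\,\|F(x_k)\|_\infty ,
\end{equation}
so $F'(\hat x)(z-\hat x)=0$, which proves the second claim.
\end{proof}

The proof of Theorem \ref{thm:source} is now complete. We add two by-products.

\begin{remark}\label{rem:uniform}
Let $\varphi$ be $M$-smooth and let $F'(\hat x)$ have full column rank. Then \eqref{eq:res} and \eqref{eq:full} give a linear rate that is uniform in $k$, however small the greedy blocks are:
\[
D_{k+1}(\hat x)\le\left(1-\frac{\sigma c\,(1-\eta)^2\,\sigma_{\min}^2(F'(\hat x))}{Mm\,(1+\eta)^2L^2}\right)D_k(\hat x).
\]
This passage from a greedy block to $F'(\hat x)$ also appears in \cite[(20)--(21)]{BLXL}.
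\end{remark}

\begin{remark}\label{rem:weights}
Algorithm 1 of \cite{XGY} admits any weights $\omega_k^{(i)}\ge0$ with sum one. Let $W_k$ be the diagonal matrix with entries $(\omega_k^{(i)})^{1/2}/\|\nabla F_i(x_k)\|_2$, $i\in\mathcal I_k$, so that $\|W_kJ_k\|_F=1$. The weighted step is \eqref{eq:iter} with $W_kf_k$ and $W_kJ_k$ in place of $f_k$ and $J_k$. Scaling a row leaves its factor $\mu_i$ in \eqref{eq:mu} unchanged, so Lemma \ref{lem:step} and Theorem \ref{thm:rate} hold with $W_kJ_k$ in place of $J_k$. Moreover, $N_k\le1$, and \eqref{eq:greedy} gives $\|W_kf_k\|_2^2\ge\theta\|F(x_k)\|_\infty^2/L^2$. Hence \eqref{eq:res} holds with an extra factor $\theta$ on the right, and Theorem \ref{thm:conv} remains true.
\end{remark}

\section{Examples}\label{sec:examples}

The three examples of this section can be checked by hand. The first shows that the two points raised after Theorem \ref{thm:source} cannot be ignored.

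\begin{example}\label{ex:rank}
Let $F(x)=x$ on $\mathbb{R}^2$ and $\varphi=\frac12\|\cdot\|_2^2$. Then $\hat x=0$, $\sigma=M=1$, the Jacobian has full column rank, and \eqref{eq:tcc} holds with $\eta=0.01$. Take $\gamma=\theta=1$ and $x_0=(2,1)^T$. The greedy rule gives $J_0=(1,0)$, and both stepsizes give $x_1=(0,1)^T$. Thus $D_0(\hat x)=\frac52$ and $D_1(\hat x)=\frac12$. The only nonzero singular value of $J_0$ is $1$, and \eqref{eq:source} with $\kappa_0=1$ would force $D_1(\hat x)<0.03\,D_0(\hat x)$, which is false. The misprinted lower bound would read $10\le\frac12$.
\end{example}

The second example concerns the constant. The denominator $1+\eta^2$ is reached in \cite[(3.2)]{XY} and \cite[(3.12)]{XGY} through the inequality
\begin{equation}\label{eq:false}
\|F'_{\mathcal I}(x)(x-y)\|_2^2\le(1+\eta^2)\|F_{\mathcal I}(x)-F_{\mathcal I}(y)\|_2^2 .
\end{equation}
This inequality does not follow from the cone condition, although Theorem \ref{thm:rate} shows that the constant derived from it is valid.

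\begin{example}
Let $F(x)=x+\frac19\sin x$ on $\mathbb{R}$. All derivatives and difference quotients of $F$ lie in $[\frac89,\frac{10}9]$, so \eqref{eq:tcc} holds with $\eta=\frac14$. For $x=2\pi$ and $y=0$, inequality \eqref{eq:false} would require $\frac{100}{81}\le\frac{17}{16}$.
\end{example}

Smoothness of $\varphi$ enters Theorem \ref{thm:rate} and Remark \ref{rem:uniform} only through $D_k(\hat x)\le\frac M2\|x_k-\hat x\|_2^2$. The last example verifies this bound for the nonsmooth function used in the experiments of \cite{XGY}. Estimates of this kind are due to Sch\"opfer and Lorenz \cite{SL}.

\begin{example}
Let $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$ with $\lambda>0$, and let $\nu$ be the smallest modulus of a nonzero entry of $\hat x\ne0$. Every subgradient at $x$ has the form $x^*=x+\lambda p$ with $p\in\partial\|\cdot\|_1(x)$, and
\[
D_\varphi^{x^*}(x,\hat x)=\frac12\|x-\hat x\|_2^2+\lambda\sum_{j=1}^n\big(|\hat x^{(j)}|-p^{(j)}\hat x^{(j)}\big).
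\]
The $j$th term vanishes if $\hat x^{(j)}=0$ or $x^{(j)}\hat x^{(j)}>0$. Otherwise $|x^{(j)}-\hat x^{(j)}|\ge|\hat x^{(j)}|\ge\nu$, and the term is at most $2|\hat x^{(j)}|\le2|x^{(j)}-\hat x^{(j)}|^2/\nu$. Hence both rates hold for this $\varphi$ with $\sigma=1$ and $M=1+4\lambda/\nu$.
\end{example}

\section{Conclusions}\label{sec:concl}

Under the tangential cone condition, a step of the averaging block nonlinear Bregman-Kaczmarz method is a linear step whose residual entries are rescaled by factors in $[\frac1{1+\eta},\frac1{1-\eta}]$. This observation gives one descent estimate for constant and adaptive stepsizes. The estimate yields the rate of \cite{XGY} with a better constant, and it yields convergence of the greedy method with no assumption on the rank of the Jacobian or the smoothness of $\varphi$.

\end{document}
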